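\documentclass{amsart}
\usepackage{amssymb,mathtools}
\usepackage[margin=1.1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathcal Z}
\newcommand{\F}{\mathcal F}
\newcommand{\K}{\mathcal K}
\newcommand{\Lc}{\mathcal L}
\newcommand{\Rc}{\mathcal R}
\newcommand{\Nc}{\mathcal N}
\newcommand{\bK}{\mathbf K}
\newcommand{\eps}{\varepsilon}
\newcommand{\prt}{\partial}
\newcommand{\scp}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\reg}{reg}

\title[Finite Regularity of Optimal Sliding]{Optimal Sliding Between Smooth Shapes Can Have Finite Regularity}
\author{Claude}
\date{Autonomous unpublished manuscript}
\subjclass[2020]{58D05, 49N60, 49Q10, 35J70}
\keywords{Shape analysis; optimal control; sliding constraints; regularity of geodesics.}

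\begin{document}

\begin{abstract}
In multiple shape registration with sliding constraints, the shapes and their background follow separate flows that share the same moving interfaces. We study exact matching in this model when all kernels are Mat\'ern kernels of the same integer Sobolev order $s>d/2+1$. For a smooth target at a small distance $\eps$ from a smooth template, measured in a fixed Sobolev norm, we prove that the optimal deformation is unique and that its intermediate shapes have at least $c/\eps$ derivatives. We then prove that these shapes need not be smooth, and that the order $1/\eps$ is sharp. Suppose, for instance, that the template consists of coaxial surfaces of revolution, one of which meets the axis at a point of nonzero curvature and has a kernel width different from that of the background. For a generic nearby smooth target with the same symmetry, the optimal path then consists of finitely differentiable shapes during a whole interval of time. In particular, this happens for some real-analytic targets arbitrarily close to a round sphere.
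\end{abstract}

\maketitle

\section{Introduction}

Large deformation diffeomorphic metric mapping (LDDMM) compares two shapes through the cheapest flow of diffeomorphisms that carries one onto the other \cite{Beg,Younes}. For a single flow and a Sobolev norm of high enough order, there is a well-developed regularity theory. Geodesics of the diffeomorphism group are as smooth as their initial data \cite{EM}, minimizing geodesics exist \cite{BV}, and a geodesic joining smooth nonconjugate end points is smooth \cite[Corollary 5.5]{Bru1}.

Arguill\`ere, Tr\'elat, Trouv\'e and Younes \cite{ATTY1,ATTY2} extended the method to several objects. Each object has its own flow, one more flow moves the background, and the flows are allowed to slide along the common boundaries. They prove existence of minimizers. Their maximum principle requires surjective constraints, and they observe in \cite{ATTY2} that this restricts it, in general, to the discretized problem. Sliding is also used in image registration \cite{Risser}, where Bao, Xiao, Ying and Sommer \cite{Bao} recently derived Euler--Arnold equations for it from the groupoid description of vortex sheets due to Izosimov and Khesin \cite{IK}. These works do not decide whether the optimal deformation in the continuous model is unique, or whether it is smooth when the data are.

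In this paper, we address both questions for exact matching of nearby shapes, with Mat\'ern kernels of a common integer order. If the target is smooth and at a small distance $\eps$ from the template, the minimizer is unique, it depends on the target in a Lipschitz manner, and its intermediate shapes have at least $c/\eps$ derivatives (Theorem \ref{th:1}). Our main result is that \emph{optimal sliding can create singularities from smooth, and even analytic, data}. We assume that the template has a suitable symmetry, fixing a point of nonzero curvature on a shape whose kernel width differs from that of the background. For a generic nearby symmetric target, the intermediate shapes then have only finitely many derivatives during an interval of time. This number is at most $C/\eps$ for small $\eps$, as long as the direction of the target stays away from one hyperplane (Theorem \ref{th:2}).

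A model computation explains the exponent. Suppose that, near a point $x=0$ of an interface, the two sides have tangential velocities $\pm\eps x$. A ripple $\eta(t,x)$ must be carried by both flows, so its cost involves both $(\prt_t+\eps x\prt_x)\eta$ and $(\prt_t-\eps x\prt_x)\eta$. Up to lower-order terms, an optimal ripple satisfies
\[
\prt_t^2\eta+\eps^2(x\prt_x)^2\eta=0 .
\]
This equation is elliptic in space and time, except on the line where the slip vanishes. It has the solution $|x|^{\pi/\eps}\sin \pi t$, which vanishes at $t=0$ and $t=1$ and is in general not smooth in between.

The closest earlier results come from complex geometry, and we borrow two ideas from them. Lempert and Vivas \cite{LV} used an isolated fixed point of a symmetry to show that smooth K\"ahler potentials need not be joined by smooth geodesics; see \cite{CFH,Hu} for nearby potentials. Barrett \cite{Barrett} and Christ \cite{Christ} derived irregularity on worm domains from the exponents of a dilation-invariant model. Our equations are nonlinear and nonlocal, so that, unlike in \cite{LV}, the Taylor coefficients at the fixed point obey no closed system. We construct instead a distributional Jacobi field, singular at the fixed point and vanishing at both ends, and show that it obstructs regularity for most targets.

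\medskip

The paper is arranged as follows. Section \ref{sec:setting} describes the problem and states the results. Section \ref{sec:reduced} reduces the problem to a system on the template. Theorem \ref{th:1} is proved in Section \ref{sec:near} and Theorem \ref{th:2} in Section \ref{sec:sym}. Section \ref{sec:disc} discusses what remains open.

\section{Multiple Shapes with Sliding Interfaces}\label{sec:setting}

\subsection{Notation}
Fix $d\ge2$ and an integer $s>d/2+1$. Set $m=d-1$ and $r=s-1/2$, so that $r>m/2+1$ and $2r$ is an integer. The \emph{template} $M$ is the union of disjoint, compact, connected, smooth hypersurfaces $M_1,\dots,M_{n-1}$ of $\R^d$, without boundary. Let $\nu$ be its outer unit normal and $W=d\nu$, regarded as a symmetric matrix with $W\nu=0$. The operators $\nabla$, $\dv$ and $\Delta_M$ are those of $M$. A small function $h$ on $M$ defines the embedding
\[
q_h(x)=x+h(x)\nu(x).
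\]

We write $H^a$ for the Sobolev spaces of scalar or vector functions on $M$, $\scp\cdot\cdot$ for their duality, and $L^pH^a$ for $L^p(0,1;H^a)$. Recall that multiplication is continuous from $H^b\times H^a$ to $H^a$ if $b>m/2$ and $|a|\le b$. Unless stated otherwise, constants depend only on the template and the kernels.

\subsection{General Problem}
For $k=1,\dots,n$, let $V_k$ be the space $H^s(\R^d,\R^d)$ with reproducing kernel $K_k(x-x')\mathrm{Id}$, where
\[
\widehat K_k(\xi)=\omega_k^{-1}(\tau_k+|\xi|^2)^{-s},\qquad \omega_k,\tau_k>0 .
\]
This is the Mat\'ern kernel of width $\tau_k^{-1/2}$. The index $n$ refers to the background. A control is a family $u=(u_1,\dots,u_n)$ with $u_k\in L^2(0,1;V_k)$, and $\varphi_k$ denotes the flow of $u_k$. Given a target $q_y(M)$, we minimize
\begin{equation}\label{eq:cost}
E(u)=\frac12\sum_{k=1}^n\int_0^1\|u_k(t)\|_{V_k}^2\,dt
\end{equation}
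over all controls such that, for $k=1,\dots,n-1$,
\begin{equation}\label{eq:constr}
\varphi_k(t)(M_k)=\varphi_n(t)(M_k)\quad(0\le t\le1),\qquad \varphi_k(1)(M_k)=q_y(M_k).
\end{equation}
This is the sliding problem of \cite{ATTY2}, with the end-point cost replaced by an end-point constraint. The \emph{interface} at time $t$ is $S(t)=\varphi_n(t)(M)$. We let $\reg S(t)$ be the supremum of the integers $j$ such that $S(t)$ is a $C^j$ hypersurface, and we measure targets by
\[
|y|=\|y\|_{H^{r+4}}.
\]

\subsection{Main Results}

\begin{theorem}\label{th:1}
There exist $\eps_0,c_0,C>0$ such that, for every $y\in C^\infty(M)$ with $|y|<\eps_0$, problem \eqref{eq:cost}--\eqref{eq:constr} has exactly one minimizer. Its interface is a graph $S(t)=q_{h(t)}(M)$, and
\[
\reg S(t)\ge c_0/|y|\qquad\text{for all }t\in[0,1].
\]
For two such targets, $\sup_t\|h(t)-h'(t)\|_{H^{r+2}}\le C\|y-y'\|_{H^{r+3}}$.
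\end{theorem}

The converse bound requires the following assumptions.
\begin{itemize}
\item[(A1)] A compact group $G$ of Euclidean isometries preserves each $M_k$ and fixes a point $o\in M_1$. Its action on $T_oM$ has no nonzero fixed vector and commutes only with scalar linear maps.
\item[(A2)] $W(o)\ne0$ and $\tau_1\neq\tau_n$.
\end{itemize}
Let $C^\infty_G$ be the space of smooth $G$-invariant functions on $M$. Let $\mathcal Y$ be any Fr\'echet space continuously and densely embedded in $C^\infty_G$, for example $C^\infty_G$ itself.

\begin{theorem}\label{th:2}
Assume {\rm(A1)} and {\rm(A2)}, and let $\eps_0$ be small enough. There exist a constant $C$, a nonzero linear form $\ell$ on $C^\infty_G$, bounded for $|\cdot|$, and a continuous function
\[
\sigma(y)=\ell(y)+O(|y|^2)
\]
with the following property. For every $y$ in a dense $G_\delta$ subset of $\{y\in\mathcal Y:|y|<\eps_0\}$, one has $\sigma(y)\ne0$, and the minimizer satisfies
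\[
\reg S(t)\le C/|\sigma(y)|
\]
for all $t$ in some nonempty open interval.
\end{theorem}

The number $\sigma(y)$ is a time average of the derivative of the slip at $o$. Fix $\delta>0$. If $y$ belongs to the generic set, $|\ell(y)|\ge\delta|y|$ and $|y|$ is small enough in terms of $\delta$, the two theorems give
\[
\frac{c_0}{|y|}\le\min_t\,\reg S(t)\le\frac{2C}{\delta|y|}.
\]

\subsection{Examples}
\paragraph{\bf Example 1.} For $d=2$, (A1) holds if all the curves have a common axis of mirror symmetry. For $d=3$, it holds for coaxial surfaces of revolution if $M_1$ meets the axis, and thus for one or two round spheres. The latter is the template of the synthetic experiment in \cite{ATTY2}. The finite symmetry group of a regular pyramid may replace the group of revolution.

\medskip
\paragraph{\bf Example 2.} If $M$ is real-analytic, take for $\mathcal Y$ the image under $e^{\Delta_M}$ of the invariant $L^2$ functions. Its elements are real-analytic. In particular, whenever shape and background have different kernel widths, there are real-analytic hypersurfaces, arbitrarily $C^\infty$-close to a sphere, that are reached optimally from it only through nonsmooth shapes.

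\section{Reduced Problem}\label{sec:reduced}

\subsection{Induced Metrics}
Let $V$ be one of the spaces $V_k$, with kernel $K$. For an embedding $q$, set
\[
\bK(q)\rho(x)=\int_MK(q(x)-q(x'))\rho(x')\,dx' .
\]
The next lemma adapts a classical argument \cite{EM,BV}; see also \cite{Bru2}.

\begin{lemma}\label{lem:K}
On a small ball around $q_0$ in $H^r$, the map $q\mapsto\bK(q)\in L(H^{-r},H^r)$ is smooth, each of its derivatives is bounded, and $\bK(q)$ is symmetric and uniformly coercive. For $b\in H^r$, the minimum of $\|u\|_V^2$ subject to $u\circ q=b$ equals $\scp{\bK(q)^{-1}b}{b}$ and is attained at a single $u$.
\end{lemma}

\begin{proof}
The trace $\mathrm{tr}:H^s(\R^d)\to H^r$ has a bounded right inverse $\mathrm{ext}$. For $q$ near $q_0$, the map $\Theta=\mathrm{id}+\mathrm{ext}(q-q_0)$ is an $H^s$ diffeomorphism extending $q$. We have $d(U\circ\Theta^{-1})\circ\Theta=dU\,(d\Theta)^{-1}$. As an operator on $U$ from $H^j(\R^d)$ to $H^{j-1}(\R^d)$, $1\le j\le s$, this depends smoothly on $q$, with bounded derivatives. After iterating and changing variables, the same is true of the operator $\mathcal A_q\in L(H^s(\R^d),H^{-s}(\R^d))$ of the quadratic form $\|U\circ\Theta^{-1}\|_V^2$. This form is uniformly coercive for $q$ near $q_0$. Since $u\circ q=\mathrm{tr}(u\circ\Theta)$, we get $\bK(q)=\mathrm{tr}\,\mathcal A_q^{-1}\,\mathrm{tr}^*$. The assertions follow because $\mathrm{tr}$ is onto.
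\end{proof}

We also use a standard fact about layer potentials, obtained by straightening $q(M)$ and integrating the symbol in the normal frequency (cf.\ \cite[Chapter 7, \S11]{Taylor}).
\begin{itemize}
\item[(P)] Let $q$ be a smooth embedding, and let the Fourier transform of $\tilde K$ be a classical symbol of order $-a<-d$. Then $\tilde K(q(x)-q(x'))$ is the kernel of a classical pseudodifferential operator of order $1-a$ on $M$, with symbol estimates controlled by those of the embedding. If the first symbol has leading term $|\xi|^{-a}$, the principal symbol on $M$ is a positive function of $x$ times $|\xi|^{1-a}$, in the metric induced by $q$.
\end{itemize}

From now on, the index $i=\pm$ denotes a side of the interface. The background operator $\bK_+$ is built from $K_n$ on $M$. The shape operator $\bK_-$ is the direct sum of the operators built from $K_k$ on $M_k$, $k<n$. For $h$ in a fixed small ball of $H^r$, put
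\[
\K_i(h)=(1+hW)^{-1}\bK_i(q_h)(1+hW)^{-1},\qquad n_h=\nu-\nabla h .
\]
The operator $\Lambda_ip=\nu\cdot\K_i(0)(p\nu)$ is coercive from $H^{-r}$ to $H^r$. By (P), it is classical and elliptic of order $-2r$.

\subsection{Induced Constraints}\label{sec:induced}
Let $u$ satisfy \eqref{eq:constr}, with $E(u)$ small. The flow map is continuous from $L^1(0,1;H^s(\R^d))$ to $C([0,1];\mathrm{id}+H^s(\R^d))$ \cite[Theorem 4.4]{BV}, and composition and inversion of $H^r$ diffeomorphisms are continuous \cite{IKT}. Hence $S(t)=q_{h(t)}(M)$, with $h$ uniformly small in $H^r$. Define $a_\pm\in L^2H^r$ on $M_k$ by
\[
(1+hW)a_+=u_n\circ q_h,\qquad(1+hW)a_-=u_k\circ q_h .
\]
These are the two velocities in the tubular coordinates $(x,\varsigma)\mapsto x+\varsigma\nu(x)$. By the method of characteristics, \eqref{eq:constr} becomes
\begin{equation}\label{eq:kin}
\prt_th=n_h\cdot a_+=n_h\cdot a_-,\qquad h(0)=0,\quad h(1)=y .
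\end{equation}
Lemma \ref{lem:K} gives
\begin{equation}\label{eq:red}
E(u)\ge \mathcal J(h,a):=\frac12\sum_i\int_0^1\scp{\K_i(h)^{-1}a_i}{a_i}\,dt,
\end{equation}
with equality exactly when the $u_k(t)$ are the extensions of least norm. Conversely, if $h$ is small in $L^\infty H^r$ and $a_\pm\in L^2H^r$ satisfy \eqref{eq:kin}, these extensions form an admissible control.

\subsection{Hamiltonian System}
For a scalar momentum $p$, let $\rho=pn_h$ and $H_i(h,p)=\frac12\scp\rho{\K_i(h)\rho}$. Define a tangent field $v_i$ and scalars $w_i,f_i$, all functions of $(h,p)$, by
\[
\K_i(h)\rho=v_i+w_i\nu,\qquad\scp{f_i}\eta=\tfrac12\scp\rho{d\K_i(h)[\eta]\rho}.
\]
Then $\prt_pH_i=w_i-v_i\cdot\nabla h$ and $\prt_hH_i=\dv(pv_i)+f_i$. We give each side its own momentum and look for $z=(h,p_+,p_-)$ such that
\begin{equation}\label{eq:sys}
\begin{dcases}
\prt_th+v_i\cdot\nabla h=w_i,\qquad i=\pm,\\
\sum_i\big(\prt_tp_i+\dv(p_iv_i)+f_i\big)=0,
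\end{dcases}
\end{equation}
where $v_i,w_i,f_i$ are evaluated at $(h,p_i)$. The \emph{slip} is $v_+-v_-$. We will solve \eqref{eq:sys} and check directly that the solution is the minimizer, so no maximum principle is needed.

We say that positions and velocities ($q,h,v,w$) are \emph{at level $j$} when they lie in $H^{r+j}$, and that momenta and forces ($\rho,p,f$) are at level $j$ when they lie in $H^{-r+j}$. Write $\nabla=(Z_1,\dots,Z_d)$, where the $Z_a$ are the tangential projections of the coordinate fields. Let $\nabla^j$ be the family of all products $Z^\alpha$ of $j$ of them, acting componentwise.

\begin{lemma}\label{lem:N}
For $j\ge1$, the map $\Nc=(v_i,w_i,f_i)$ is smooth from level $j$ to level $j$, and it and its derivatives are bounded on bounded sets. For $|\alpha|=j$, the map
\[
(h,p)\mapsto Z^\alpha\Nc(h,p)-d\Nc(h,p)[Z^\alpha h,Z^\alpha p]
\]
sends bounded sets of level $j+1$ to bounded sets of level $2$.
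\end{lemma}

\begin{proof}
For a map $F$ and a smooth tangent field $Z$, let $F^Z(z)=ZF(z)-dF(z)[Zz]$. Call $F$ regular if it has the first property of the lemma, and so do $F^Z$, $(F^Z)^{Z'}$, and so on. Since $(dF)^Z=d(F^Z)$ and $(F\circ F')^Z=F^Z\circ F'+dF(F')[F'^Z]$, differentials and compositions of regular maps are regular.

The map $\Nc$ is composed of two kinds of maps. Those of the first kind are local: $h\mapsto q_h$, $(h,p)\mapsto pn_h$, multiplication by $(1+hW)^{-1}$ or by smooth matrices, and products of a velocity with a momentum. They are regular by the multiplication rule. For $p\nabla h$, this uses $|j-r|\le r+j-1$, which holds for $j\ge1$.

Those of the second kind are $(q,\rho)\mapsto\bK_i(q)\rho$ and $(q,\rho)\mapsto\scp\rho{d\bK_i(q)[\cdot]\rho}$. For them we use the equivariance argument of \cite{EM,Bru1}. By Lemma \ref{lem:K}, they are smooth at level $0$, with the required bounds. They commute with the flow of $Z$, when momenta and forces are transported as densities. Differentiating along this flow gives $ZF(z)=dF(z)[Zz]$, where $Z$ is to be read as $Z+\dv Z$ on momenta and forces. The same identity holds for all differentials of $F$. Induction on $j$ then gives smoothness and bounds at every level. Moreover, $F^Z$ involves only $F$, $dF$ and multiplication by $\dv Z$, so $F$ is regular.

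Thus $\Nc$ is regular. The difference in the statement is a sum of terms $d^l\Nc'(z)[Z^{\beta_1}z,\dots,Z^{\beta_l}z]$, with $\Nc'$ regular and each $|\beta_a|\le j-1$. All these arguments are at level $2$.
\end{proof}

Since $v_i,w_i$ are linear in $p$ and $f_i$ is quadratic, all these bounds are homogeneous in $p$. The natural spaces for unknowns and right-hand sides are therefore
\[
\Z_j=L^\infty H^{r+j}\times(L^2H^{j-r})^2,\qquad\F_j=(L^2H^{r+j})^2\times L^1H^{j-r}.
\]
We denote both norms by $\|\cdot\|_j$. For tangent fields $v=(v_+,v_-)$, set
\[
L_vz=\Big((\prt_th+v_i\cdot\nabla h-\Lambda_ip_i)_{i=\pm},\ \sum_i\big(\prt_tp_i+\dv(p_iv_i)\big)\Big).
\]
System \eqref{eq:sys} reads $L_{v(z)}z=\Rc(z)$, where $\Rc(z)=((w_i-\Lambda_ip_i)_i,-f_+-f_-)$. We have $\Rc(0)=0$ and $w_i(0,p)=\Lambda_ip$. Lemma \ref{lem:N} and the multiplication rule give, for $1\le j\le3$ and $\|z\|_j$ small,
\begin{equation}\label{eq:nl}
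\begin{gathered}
\|dv(z)\zeta\|_{L^2H^{r+j}}\le C\|\zeta\|_j,\qquad\|d\Rc(z)\zeta\|_j\le C\|z\|_j\|\zeta\|_j,\\
\|(L_v-L_{v'})\zeta\|_j\le C\|v-v'\|_{L^2H^{r+j}}\|\zeta\|_{j+1}.
\end{gathered}
\end{equation}

\section{Nearby Targets}\label{sec:near}

\subsection{Linear Problem}
Let $D=(1-\Delta_M)^{1/2}$. We use the standard commutator estimate \cite{KP,Lannes}
\begin{equation}\label{eq:comm}
\|[D^a,v\cdot\nabla]g\|_{L^2}\le C\|v\|_{H^b}\|g\|_{H^a},\qquad b>m/2+1,\quad1-b<a\le b,
\end{equation}
and the transport estimate that follows from it (cf.\ \cite[Chapter 3]{BCD}): if $\|v\|_{L^1H^r}\le1$ and $g(0)=0$, then
\begin{equation}\label{eq:transp}
\|g\|_{L^\infty H^r}\le C\|\prt_tg+v\cdot\nabla g\|_{L^1H^r}.
\end{equation}

\begin{lemma}\label{lem:lin}
Let $\|v\|_{L^2H^{r+3}}$ be small enough and $j\in\{1,2,3\}$. For $\Phi\in\F_j$ and $y_0,y_1\in H^{r+j+1}$, there is a unique $z\in\Z_j$ with $L_vz=\Phi$, $h(0)=y_0$ and $h(1)=y_1$. It satisfies
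\[
\|z\|_j\le C\big(\|\Phi\|_j+\|y_0\|_{H^{r+j+1}}+\|y_1\|_{H^{r+j+1}}\big).
\]
The same holds for functions with values in a Euclidean space, with constants independent of its dimension.
\end{lemma}

\begin{proof}
Subtracting $(1-t)y_0+ty_1$ from $h$, we may assume $y_0=y_1=0$. Write $\Phi=(\phi_+,\phi_-,g)$. For $\theta>0$, let $T_i=e^{\theta\Delta_M}(v_i\cdot\nabla)e^{\theta\Delta_M}$ and consider
\begin{equation}\label{eq:visc}
(\prt_t+T_i)h-\Lambda_ip_i=\phi_i,\qquad\sum_i(\prt_t-T_i^*)p_i=g .
\end{equation}
The heat operator is a symmetric contraction commuting with $D$, so \eqref{eq:comm} and \eqref{eq:transp} hold for $T_i$, uniformly in $\theta$.

Eliminating $p_i$ gives a variational problem on $H^1_0(0,1;H^r)$ with quadratic form
\[
\sum_i\int_0^1\scp{\Lambda_i^{-1}(\prt_t+T_i)h}{(\prt_t+T_i)h}\,dt .
\]
For fixed $\theta$ it is coercive, by \eqref{eq:transp}. Hence \eqref{eq:visc} has a solution in $\Z_0$. Let $P=p_++p_-$. Since $T_i$ is smoothing, $\prt_tP\in L^1H^{j-r}$ and $P-(\Lambda_+^{-1}+\Lambda_-^{-1})\prt_th\in L^2H^{j-r}$. Integrating the second relation shows that the time average of $P$ lies in $H^{j-r}$. So $P\in L^\infty H^{j-r}$, ellipticity gives $\prt_th\in L^2H^{r+j}$, and $z\in\Z_j$.

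We now bound $z$ independently of $\theta$. Integration by parts yields
\[
\sum_i\int_0^1\scp{p_i}{\Lambda_ip_i}\,dt=-\int_0^1\Big(\scp gh+\sum_i\scp{p_i}{\phi_i}\Big)dt .
\]
Together with \eqref{eq:transp}, this gives $\|z\|_0\le C\|\Phi\|_0$. Apply this estimate to $D^jz$. By \eqref{eq:comm} with $b=r+3$ and $a\in\{r-j,r,r+j\}$, the commutator $[D^j,T_i]$ maps $H^{r+j}$ to $H^r$ and $H^r$ to $H^{r-j}$, with norm at most $C\|v\|_{H^{r+3}}$. By duality, $[D^j,T_i^*]$ maps $H^{j-r}$ to $H^{-r}$ with the same bound. Finally, $[D^j,\Lambda_i]$ has order $j-1-2r$. Therefore
\[
\|z\|_j\le C\|\Phi\|_j+C\|v\|_{L^2H^{r+3}}\|z\|_j+C\|z\|_{j-1}.
\]
We absorb the middle term and use induction on $j$.

A weak limit as $\theta\to0$ solves $L_vz=\Phi$. It keeps its boundary values, because $\prt_th$ is bounded in $L^2H^{r+j-1}$. The estimate at level $0$ is also valid for $\theta=0$ and $z\in\Z_1$, which proves uniqueness. At each fixed time we have used only Hilbert norms and operators acting componentwise, which proves the last assertion.
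\end{proof}

\subsection{Existence}
Let $|y|<\eps_0$. Given $z$, let $z^\sharp$ solve $L_{v(z)}z^\sharp=\Rc(z)$ with boundary values $0$ and $y$. By Lemma \ref{lem:lin} and \eqref{eq:nl}, $\|z^\sharp\|_3\le C|y|+C\|z\|_3^2$. So for small $\eps_0$ the map $z\mapsto z^\sharp$ preserves a closed ball of $\Z_3$ of radius $2C|y|$. This ball is complete for $\|\cdot\|_2$. The identity
\[
L_{v(z)}(z^\sharp-z'^\sharp)=\Rc(z)-\Rc(z')-(L_{v(z)}-L_{v(z')})z'^\sharp
\]
shows that the map is a contraction for $\|\cdot\|_2$. Its fixed point $z(y)$ solves \eqref{eq:sys}. Applying the same identity to two targets, we obtain
\begin{equation}\label{eq:lip}
\|z(y)\|_3\le C|y|,\qquad\|z(y)-z(y')\|_2\le C\|y-y'\|_{H^{r+3}}.
\end{equation}
The solution of $L_0z=0$ with boundary values $0$ and $y$ is $z^0(y)=(ty,\Lambda_+^{-1}y,\Lambda_-^{-1}y)$. Estimating $L_0(z(y)-z(y'))$ in $\F_1$ by \eqref{eq:nl} and \eqref{eq:lip}, we also get
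\begin{equation}\label{eq:first}
\|z(y)-z(y')-z^0(y-y')\|_1\le C(|y|+|y'|)\,|y-y'| .
\end{equation}

\subsection{Minimality and Uniqueness}
Let $z=z(y)$, $\rho_i=p_in_h$ and $a_i=\K_i(h)\rho_i$. Then \eqref{eq:kin} holds, and Section \ref{sec:induced} provides an admissible control $u$ with $E(u)=\mathcal J(h,a)\le C|y|^2$. Let $\tilde u$ be any admissible control with $E(\tilde u)\le E(u)$. We show that $\tilde u=u$.

Since its energy is small, $\tilde u$ defines a pair $(\tilde h,\tilde a)$ as in Section \ref{sec:induced}. Put $\eta=\tilde h-h$ and $\alpha_i=\tilde a_i-a_i$. Subtracting the two copies of \eqref{eq:kin} gives
\begin{equation}\label{eq:diff}
\prt_t\eta+\tilde a_i\cdot\nabla\eta=n_h\cdot\alpha_i,\qquad\eta(0)=\eta(1)=0 .
\end{equation}
The right-hand side contains only the normal $n_h$ of the regular path, which is bounded in $H^r$. Hence \eqref{eq:transp} gives $\|\eta\|_{L^\infty H^r}\le C\|\alpha\|_{L^2H^r}$.

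For a symmetric coercive operator $\K$, one has
\[
\tfrac12\scp{\K^{-1}a}a=\scp\rho a-\tfrac12\scp\rho{\K\rho}+\tfrac12\scp{\K^{-1}(a-\K\rho)}{a-\K\rho}.
\]
We use this for both paths with the same $\rho=\rho_i$, and expand $\K_i(\tilde h)$ around $h$ by Lemma \ref{lem:K}. For some $c_1>0$, this gives
\[
\mathcal J(\tilde h,\tilde a)-\mathcal J(h,a)\ge\sum_i\int_0^1\Big(\scp{\rho_i}{\alpha_i}-\scp{f_i}\eta+c_1\|\alpha_i\|_{H^r}^2-C\|p_i\|_{H^{-r}}^2\|\eta\|_{H^r}^2\Big)dt .
\]
By \eqref{eq:diff}, $\scp{\rho_i}{\alpha_i}=\scp{p_i}{\prt_t\eta+v_i\cdot\nabla\eta}+\scp{p_i}{\alpha_i\cdot\nabla\eta}$. After summation and integration, the first term cancels $\scp{f_i}\eta$, by the last equation of \eqref{eq:sys}. The second is bounded by $C\|p_i\|_{H^{1-r}}\|\alpha_i\|_{H^r}\|\eta\|_{H^r}$. Consequently
\[
0\ge \mathcal J(\tilde h,\tilde a)-\mathcal J(h,a)\ge(c_1-C|y|)\,\|\alpha\|_{L^2H^r}^2 .
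\]
For small $\eps_0$, this forces $\alpha=0$ and $\eta=0$. Equality then holds in \eqref{eq:red} for $\tilde u$, so $\tilde u=u$.

\subsection{Higher Regularity}
Each differentiation of \eqref{eq:sys} produces one more commutator of top order. Counting them gives the lower bound.

\begin{proposition}\label{prop:reg}
There is $\delta_0>0$ with the following property. Let $J\ge3$, and let $z$ solve \eqref{eq:sys} with
\[
\|z\|_3\le\delta_0,\qquad J\|p_\pm\|_{L^2H^{3-r}}\le\delta_0,\qquad h(0),h(1)\in H^{r+J+1}.
\]
Then $z\in\Z_J$.
\end{proposition}

\begin{proof}
Assume that $z\in\Z_{j+1}$ with $2\le j\le J-2$, so that $\zeta=\nabla^jz\in\Z_1$. It suffices to show that $\zeta\in\Z_2$. We omit the index $i$.

Write $[Z_a,v\cdot\nabla]=\sum_b\Gamma_{ab}Z_b$, where $\Gamma_{ab}-Z_av^b$ is linear in $v$ with smooth coefficients. Let $\Gamma^{[j]}$ be the sum of the $j$ operators obtained by letting the matrix $\Gamma$ act on one index of a $j$-tensor. For $|\alpha|=j$, Leibniz's rule gives
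\begin{align*}
Z^\alpha(v\cdot\nabla h)&=v\cdot\nabla Z^\alpha h+(\Gamma^{[j]}\nabla^jh)_\alpha+(Z^\alpha v)\cdot\nabla h+\cdots,\\
Z^\alpha\dv(pv)&=\dv(vZ^\alpha p)+(\Gamma^{[j]}\nabla^jp)_\alpha+\cdots .
\end{align*}
In the first line, the omitted products have at most $j-1$ derivatives on each factor, so they lie in $L^2H^{r+2}$. In the second, they have at most $j-1$ derivatives on $p$ and $j+1$ on $v$, so they lie in $L^2H^{2-r}\cdot L^2H^r\subset L^1H^{2-r}$.

By Lemma \ref{lem:N}, we may replace $Z^\alpha v$ by $dv(z)[Z^\alpha z]$ and $Z^\alpha\Rc(z)$ by $d\Rc(z)[Z^\alpha z]$, with errors at level $2$. The term $[Z^\alpha,\Lambda]p$ is also at level $2$. Thus
\[
L_v\zeta=\mathcal B\zeta+\Phi,\qquad\Phi\in\F_2,
\]
where $\mathcal B\zeta$ collects $d\Rc(z)\zeta$, the terms $-dv(z)[\zeta]\cdot\nabla h$, and those containing $\Gamma^{[j]}$. Use the Euclidean norm on tensors. The first two operators act componentwise, and each of the $j$ summands of $\Gamma^{[j]}$ is a $d\times d$ matrix bounded in $H^{r+2}$ by $C\|v\|_{H^{r+3}}$. Therefore
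\[
\|\mathcal B\|_{\Z_l\to\F_l}\le C\|z\|_3+Cj\max_i\|p_i\|_{L^2H^{3-r}}\le2C\delta_0,\qquad l=1,2,
\]
with $C$ independent of $j$. The boundary values of $\nabla^jh$ lie in $H^{r+3}$. By Lemma \ref{lem:lin} and a Neumann series, the equation for $\zeta$ has a solution in $\Z_2$ with these boundary values, and only one in $\Z_1$. Hence $\zeta\in\Z_2$.
\end{proof}

For smooth $y\neq0$, \eqref{eq:lip} allows us to take $J=\lfloor c_0/|y|\rfloor$ with a small constant $c_0$. Then $h$ is bounded in $H^{r+J}$ and continuous in $H^r$, so $h(t)\in H^{r+J}\subset C^{J+1}$ for every $t$. This completes the proof of Theorem \ref{th:1}. \qed

\begin{corollary}\label{cor:dense}
Let $y$ be smooth, $|y|<\eps_0$ and $J\ge3$. If $h(t)\in H^{r+J+1}$ for a dense set of times, then $z(y)\in\Z_J$.
\end{corollary}

\begin{proof}
Subdivide $[0,1]$ at such times. For an interval $[t_0,t_0+\theta]$ of the subdivision, $t\mapsto(h,\theta p_+,\theta p_-)(t_0+\theta t)$ solves \eqref{eq:sys} on $[0,1]$. Its momenta have norm at most $C\theta^{1/2}|y|$ in $L^2H^{3-r}$. Proposition \ref{prop:reg} applies to every piece once the subdivision is fine enough.
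\end{proof}

\section{Symmetric Targets}\label{sec:sym}

We now assume (A1) and (A2). Place the origin at $o$, with $T_oM=\R^m\times\{0\}$, and use $(x_1,\dots,x_m)$ as a chart of $M$ near $o$. The group $G$ acts orthogonally in this chart. Let $\chi$ be a cutoff supported in the chart and equal to $1$ near $o$.

A distribution on $M$ is \emph{conormal of degree $\mu$} if it is smooth away from $o$ and the Fourier transform of its product with $\chi$ is a classical symbol of order $\mu$. Its \emph{leading term} is the part of this symbol that is homogeneous of degree $\mu$. We use the following rules \cite[\S18.2]{Hor}.
\begin{itemize}
\item A classical operator of order $a$ raises the degree by $a$, and multiplies the leading term by its principal symbol at $(o,\xi)$.
\item Multiplication by $x_b$, $b\le m$, lowers the degree by one and acts on the symbol as $\mathrm i\,\prt_{\xi_b}$.
\item A distribution of degree $\mu$ lies in $H^a$ for $a<-\mu-m/2$, and for no other $a$ if its leading term is nonzero.
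\end{itemize}

\subsection{The Slip at the Fixed Point}
If $y$ is invariant, so is $z(y)$, because the iteration that defines it commutes with $G$. By (A1),
\[
\nabla h(t,o)=0,\qquad v_i(t,o)=0,\qquad d_xv_i(t,o)=c_i(t)\,\mathrm{Id},
\]
with $\|c_\pm\|_{L^2}\le C|y|$. Let $c=c_+-c_-$ and $v_i^0=v_i(0,\Lambda_i^{-1}y)$, and define
\[
\sigma(y)=\frac\pi2\int_0^1c(t)\sin\pi t\,dt,\qquad\ell(y)=\frac1m\dv(v_+^0-v_-^0)(o).
\]
From \eqref{eq:first} and Lemma \ref{lem:N}, we get
\begin{equation}\label{eq:sigma}
|\sigma(y)-\sigma(y')-\ell(y-y')|\le C(|y|+|y'|)\,|y-y'| .
\end{equation}
In particular $\sigma(y)=\ell(y)+O(|y|^2)$, and we may assume $|\sigma|\le1$.

\begin{lemma}\label{lem:ell}
The form $\ell$ is not identically zero on $C^\infty_G$.
\end{lemma}

\begin{proof}
Let $\mathfrak d$ be the $\R^d$-valued distribution $U\mapsto\sum_{b\le m}\prt_bU^b(o)$. Since $\K_i(0)(\nu\Lambda_i^{-1}y)=v_i^0+y\nu$, we have
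\[
m\ell(y)=\scp{\vartheta_+-\vartheta_-}y,\qquad\vartheta_i=\Lambda_i^{-1}\big(\nu\cdot\K_i(0)\mathfrak d\big).
\]
The distributions $\vartheta_i$ are invariant and conormal. If $\ell$ vanished on $C_G^\infty$, they would have a common value $\vartheta$. The identity
\begin{equation}\label{eq:theta}
\nu\cdot I(\vartheta\nu)=\nu\cdot I\mathfrak d
\end{equation}
would then hold for both $I=\omega_n\K_+(0)$ and $I=\omega_n\K_+(0)-\omega_1\K_-(0)$. Now
\[
\omega_n\widehat K_n-\omega_1\widehat K_1=s(\tau_1-\tau_n)|\xi|^{-2s-2}+O(|\xi|^{-2s-4}).
\]
By (P), both choices of $I$ are scalar classical operators on $M_1$. Their principal symbols at $o$ are nonzero multiples of $|\xi|^{-a}$, with $a=2r$ and $a=2r+2$ respectively. The other components of $M$ contribute smooth terms near $o$.

By (A1) and (A2), $\nu^b=\kappa x_b+O(|x|^2)$ for $b\le m$, with $\kappa\ne0$. Up to the constant in the symbol of $I$, the right-hand side of \eqref{eq:theta} therefore has leading term
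\[
\kappa\sum_{b\le m}\prt_{\xi_b}(\xi_b|\xi|^{-a})=\kappa(m-a)|\xi|^{-a}.
\]
So $\vartheta$ has degree $0$ and leading term $\kappa(m-a)$. This cannot hold for two different values of $a$.
\end{proof}

\subsection{A Singular Jacobi Field}
The linearization of $z\mapsto L_{v(z)}z-\Rc(z)$ at $z(y)$ acts on $\zeta=(\eta,\psi_+,\psi_-)$ by
\[
\Lc\zeta=\Big((\prt_t\eta-A_i\psi_i-B_i\eta)_{i=\pm},\ \sum_i(\prt_t\psi_i+B_i^*\psi_i+Q_i\eta)\Big).
\]
Here $A_i=\prt_p^2H_i$ and $Q_i=\prt_h^2H_i$ are symmetric, and $B_i=\prt_h\prt_pH_i$. We write $\Psi=\psi_++\psi_-$ and allow complex values. If $z(y)\in\Z_{N+1}$, the spatial part of $\Lc$ maps $\Z_{N+1}$ to $\F_N$. By symmetry, it extends to a map from $\Z_{-N}$ to $\F_{-N-1}$.

\begin{proposition}\label{prop:jac}
There is a constant $C_1$ with the following property. Let $y\in C^\infty_G$ with $|y|<\eps_0$, let $N$ be an integer with $N|\sigma(y)|\ge C_1$, and suppose that $z(y)\in\Z_{4N}$. Then there is $\zeta^*\in\Z_{-N}$ such that
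\[
\Lc\zeta^*=0,\qquad\eta^*(0)=\eta^*(1)=0,
\]
and $\Psi^*(1)$ is not identically zero on $C^\infty_G$.
\end{proposition}

\begin{proof}
Since $N\ge C_1$, taking $C_1$ large ensures that $h\in L^\infty C^{3N+1}$ and $p_\pm\in L^2C^{3N}$. The bounds in Steps 1, 3 and 4 may depend on $N$ and $z(y)$; only their finiteness matters.

\medskip\noindent\emph{Step 1: structure of $\Lc$.}
Let $I$ denote any operator with kernel
\[
k(x,x')=(\prt^\alpha K)(q_h(x)-q_h(x')),\qquad|\alpha|\le3,
\]
where $K=K_n$, or $K=K_l$ and the kernel is restricted to $M_l\times M_l$. As $2s-d\ge3$, we have $|\prt^\beta\prt^\alpha K(x)|\le C_\beta|x|^{-|\beta|}$ near $0$. This has two consequences.
\begin{itemize}
\item[(i)] If $|\beta|\ge N$, the kernel $(x-x')^\beta k(x,x')$ is of class $C^{N-1}$.
\item[(ii)] $I$ and its transpose are bounded on $C^j$ for $j\le3N$.
\end{itemize}
For (ii), note that $Z(Ig)=I(Zg+g\dv Z)+I'g$, where $I'$ has kernel $(Z_x+Z_{x'})k$. This kernel and its iterates are bounded, because $Z^\beta q_h(x)-Z^\beta q_h(x')=O(|x-x'|)$.

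With $\tilde\rho=p_i(1+hW)^{-1}n_h$, we have
\[
H_i=\frac12\iint K(q_h(x)-q_h(x'))\,\tilde\rho(x)\cdot\tilde\rho(x')\,dx\,dx'.
\]
Differentiating twice shows that $A_i,B_i,Q_i$ are finite sums of terms
\begin{equation}\label{eq:terms}
\mathcal D\,g\,\mathcal D'\qquad\text{or}\qquad\mathcal D\,g\,I\,g'\,\mathcal D' ,
\end{equation}
with $|\alpha|\le2$. Here $\mathcal D,\mathcal D'$ are fixed smooth differential operators of order at most one. The multipliers $g,g'$ are of class $C^{3N}$, by (ii). The terms of $A_i$, $B_i$, $Q_i$ have degree $0$, $1$, $2$ in $p_i$, so their bounds are respectively $L^\infty$, $L^2$, $L^1$ in time. The local part of $B_i$ is $-v_i\cdot\nabla+\beta_i$, where $\beta_i$ is a real function with $\|\beta_i\|_{L^2C^0}\le C|y|$. Indeed, $\beta_i$ is linear in the ambient velocity of side $i$ and its first derivatives along $q_h$, with bounded coefficients. Each other term of $B_i$ contains $I$ and at most one derivative, on either $K$ or $\eta$.

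For a function $g$ on $M$, let $g^\flat$ be $e^{\theta\Delta_M}g$ plus $\chi$ times the Taylor polynomial of degree $2N$ of $g-e^{\theta\Delta_M}g$ at $o$. It is smooth and has the same $2N$-jet as $g$ at $o$. Fix $\theta>0$ so small that $h^\flat$ is $C^1$-close to $h$, uniformly in time. Define $\Lc^\flat$ by replacing $g,g',q_h$ in \eqref{eq:terms} by $g^\flat,g'^\flat,q_{h^\flat}$. By (P), the resulting operators are classical, of integer orders, and:
\begin{itemize}
\item $A_i^\flat$ has order $-2r$. Its principal symbol at $o$ is $\lambda_i(t)|\xi|^{-2r}$, because $dq_h(o)=(1+\kappa h(t,o))\mathrm{Id}$. The functions $\lambda_i$ lie between two positive constants independent of $y$ and $N$.
\item $B_i^\flat+v_i^\flat\cdot\nabla-\beta_i^\flat$ has order at most $1-2r\le-1$.
\item $Q_i^\flat$ has order at most $2\le2r-1$.
\end{itemize}

\medskip\noindent\emph{Step 2: the leading-order system.}
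Say that $\zeta$ has \emph{weight} $\gamma$ if $\eta$ is conormal of degree $\mu=\gamma-r-m/2$ and $\psi_\pm$ are conormal of degree $\mu+2r$. We require the symbols to be $H^1$ in time for $\eta$, $L^2$ for $\psi_\pm$ and $W^{1,1}$ for $\Psi$. A right-hand side has weight $\gamma$ if its components have degrees $\mu,\mu,\mu+2r$, with symbols that are $L^2,L^2,L^1$ in time. Objects of weight $\gamma$ lie in $\Z_j$, respectively $\F_j$, for $j<-\gamma$.

Let the leading terms of $\eta$ and $\psi_i$ be $X|\xi|^\mu$ and $Y_i|\xi|^{\mu+2r}$, where $X$ and $Y_i$ depend on $t$ and $\xi/|\xi|$. The operator $x\cdot\nabla$ multiplies a leading term of degree $\mu$ by $-(m+\mu)$. Since $v_i^\flat=c_ix+O(|x|^2)$, it follows that $\Lc^\flat\zeta$ has weight $\gamma$, with leading coefficients
\begin{equation}\label{eq:ind}
\dot X-(b_i+\gamma c_i)X-\lambda_iY_i\quad(i=\pm),\qquad\sum_i\big(\dot Y_i+(b_i-\gamma c_i)Y_i\big),
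\end{equation}
where $b_i=\beta_i(t,o)-(r-m/2)c_i$. The direction of $\xi$ enters only as a parameter.

Put $Y=Y_++Y_-$, $b=b_+-b_-$, $\lambda=\lambda_++\lambda_-$ and $\varrho=\lambda_+^{-1}+\lambda_-^{-1}$. Let $\bar b$ and $\bar c$ be the averages of the $b_i$ and $c_i$ with weights $(\varrho\lambda_i)^{-1}$. Eliminating $Y_\pm$, we find that \eqref{eq:ind} vanishes exactly when
\begin{equation}\label{eq:ode}
\dot X=(\bar b+\gamma\bar c)X+\frac Y\varrho,\qquad\dot Y=-(\bar b-\gamma\bar c)Y+\frac{b^2-\gamma^2c^2}\lambda X .
\end{equation}
With $F=X\exp\big(-\int_0^t(\bar b+\gamma\bar c)\big)$ and $\mathsf w=\exp\big(2\int_0^t\bar b\big)$, this becomes the Sturm--Liouville equation
\[
-\frac d{dt}(\mathsf w\varrho\dot F)+\frac{\mathsf wb^2}\lambda F=\gamma^2\,\frac{\mathsf wc^2}\lambda F .
\]
Since $\sigma(y)\neq0$, the function $c$ is not zero. The lowest Dirichlet eigenvalue is
\begin{equation}\label{eq:ray}
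\gamma_*^2=\min_{F\in H^1_0(0,1)}\frac{\int_0^1\mathsf w\,(\varrho\dot F^2+b^2F^2/\lambda)\,dt}{\int_0^1\mathsf w\,c^2F^2/\lambda\,dt},\qquad\gamma_*>0,
\end{equation}
and the minimum is attained because $H_0^1$ embeds compactly in $C^0$. The bound $\|c\|_{L^2}\le C|y|$ gives $\gamma_*>2$ for small $\eps_0$. Testing with $F=\sin\pi t$ and using the Cauchy--Schwarz inequality gives
\begin{equation}\label{eq:gamma}
\gamma_*\le C_2/|\sigma(y)|,
\end{equation}
with $C_2$ independent of $y$ and $N$.

For $\gamma=\gamma_*$, system \eqref{eq:ode} has a nonzero solution with $X(0)=X(1)=0$. It satisfies $Y(1)\ne0$, by uniqueness for the Cauchy problem. For $|\gamma|<\gamma_*$ there is no such solution. In that case, by variation of constants, any element of $L^2\times L^2\times L^1$ is the value of \eqref{eq:ind} for a unique triple with $X\in H^1_0$, $Y_\pm\in L^2$ and $Y\in W^{1,1}$. This triple depends linearly and continuously on the data.

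\medskip\noindent\emph{Step 3: an approximate solution.}
Any such triple, depending smoothly on $\xi/|\xi|$, gives the leading coefficients of some $\zeta$ with $\eta(0)=\eta(1)=0$. To construct it, cut off the homogeneous symbols near $\xi=0$, invert the Fourier transform and multiply by $\chi$.

Let $\zeta_0$, of weight $\gamma_*$, come from the eigenfunction, taken independent of the direction. Then $\Lc^\flat\zeta_0$ has weight $\gamma_*-1$. For each integer $j$ with $1\le j\le\gamma_*+1$, we have $|\gamma_*-j|<\gamma_*$. Step 2 therefore provides, successively, a term $\zeta_j$ of weight $\gamma_*-j$ that cancels the leading term of $\Lc^\flat(\zeta_0+\dots+\zeta_{j-1})$. Let $\zeta^{\rm a}$ be the sum of $\zeta_0$ and all these terms. Then $\Lc^\flat\zeta^{\rm a}$ has weight less than $-1$, so it lies in $\F_1$.

\medskip\noindent\emph{Step 4: return to $\Lc$.}
We show that $(\Lc-\Lc^\flat)\zeta^{\rm a}\in\F_1$. By \eqref{eq:gamma}, $N-\gamma_*\ge C_1-C_2$. We can thus fix $C_1$ so large that $\zeta^{\rm a}\in\Z_{-N}$ and the following holds. If $\vartheta$ is obtained by applying some $\mathcal D'$ to a component of $\zeta^{\rm a}$, then $\vartheta$ is a distribution of order at most $N-s-3$, and $x^\beta\vartheta\in C^{s+2}$ for $|\beta|\ge N$. Here $x$ stands for the ambient coordinates.

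Call a function flat if it has the form $\sum_{|\beta|=2N}x^\beta g_\beta$ with $g_\beta\in C^N$. By Taylor's formula, $g-g^\flat$ is flat for $g\in C^{3N}$. We replace the factors in \eqref{eq:terms} one at a time. For $I$, we use the mean value formula along the segment from $h^\flat$ to $h$. This puts one more derivative on $K$ and multiplies the kernel by $((h-h^\flat)\nu)(x)-((h-h^\flat)\nu)(x')$. Properties (i) and (ii) hold uniformly along the segment. Hence $\Lc-\Lc^\flat$ is a finite sum of averages of terms \eqref{eq:terms}, with $|\alpha|\le3$, in which $g$ or $g'$ is flat.

If the flat factor multiplies $\vartheta$ directly, the product lies in $C^{s+2}$, a space that $I$ preserves. Otherwise we must consider $x^\beta I(g'\vartheta)$ with $|\beta|=2N$. Expand $x^\beta$ into monomials $(x-x')^{\beta_1}x'^{\beta_2}$ with $\beta_1+\beta_2=\beta$. If $|\beta_1|\ge N$, the corresponding term lies in $C^{s+2}$ by (i). If $|\beta_2|\ge N$, then $x^{\beta_2}g'\vartheta\in C^{s+2}$, and the term lies in $C^{s+2}$ by (ii). After applying $\mathcal D$, every term lies in $C^{s+1}\subset H^{r+1}$. The time integrability recorded in Step 1 is the one required by $\F_1$.

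\medskip\noindent\emph{Step 5: correction.}
We now know that $\Lc\zeta^{\rm a}\in\F_1$. By \eqref{eq:nl}, the operator $\Lc-L_{v(z(y))}$ has norm at most $C|y|$ from $\Z_1$ to $\F_1$. Lemma \ref{lem:lin} thus gives $\zeta^{\rm c}\in\Z_1$, with zero boundary values, such that $\zeta^*=\zeta^{\rm a}+\zeta^{\rm c}$ satisfies $\Lc\zeta^*=0$.

The equation for $\zeta^{\rm c}$ shows that $\Psi^{\rm c}(1)\in H^{-r}$. On the other hand, $\Psi^{\rm a}(1)$ has the nonzero radial leading term $Y(1)|\xi|^{\gamma_*+r-m/2}$. Its average over $G$ has the same leading term and therefore does not lie in $H^{-r}$. So the average of $\Psi^*(1)$ over $G$ is not zero.
\end{proof}

\subsection{Generic Loss of Regularity}
We can now prove Theorem \ref{th:2}. The set $\mathcal O=\{y\in\mathcal Y:|y|<\eps_0\}$ is a Baire space. By Lemma \ref{lem:ell} and density, there is $y_1\in\mathcal Y$ with $|y_1|=1$ and $|\ell(y_1)|\ge\|\ell\|/2>0$. If $\eps_0$ is small, \eqref{eq:sigma} shows that $\sigma$ is injective on each segment of $\mathcal O$ parallel to $y_1$. The closed set $\{\sigma=0\}$ therefore has empty interior.

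For positive integers $N$ and $R$, let
\[
\mathcal O_{N,R}=\{y\in\mathcal O:\ N|\sigma(y)|\ge C_1,\ \|z(y)\|_{4N}\le R\}.
\]
This set is closed in $\mathcal O$, by \eqref{eq:lip} and weak lower semicontinuity. Suppose that it has an interior point $y$. Take $\zeta^*$ from Proposition \ref{prop:jac}, and choose $\tilde y\in\mathcal Y$ with $\scp{\Psi^*(1)}{\tilde y}\ne0$. For small $\theta>0$, put
\[
\zeta=(\eta,\psi_+,\psi_-)=z(y+\theta\tilde y)-z(y).
\]
Then $\|\zeta\|_2=O(\theta)$ and $\|\zeta\|_{4N}\le2R$. Since $N/(4N-2)\le1/3$, interpolation gives $\|\zeta\|_{N+2}=O(\theta^{2/3})$. Both $z(y)$ and $z(y)+\zeta$ solve \eqref{eq:sys}. Taylor's formula and Lemma \ref{lem:N} then yield
\[
\|\Lc\zeta\|_{N+1}=O(\|\zeta\|_{N+2}^2)=O(\theta^{4/3}).
\]

Write $\Lc\zeta=(\phi_+,\phi_-,g)$. Using $\Lc\zeta^*=0$ and the symmetry of $A_i$ and $Q_i$, we find
\[
\frac d{dt}\big(\scp{\Psi^*}\eta-\scp\Psi{\eta^*}\big)=\sum_i\scp{\psi_i^*}{\phi_i}-\scp g{\eta^*}.
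\]
The computation is legitimate because $(\eta,\Psi)$ is absolutely continuous in time at level $N+1$, and $(\eta^*,\Psi^*)$ at level $-N-1$. We have $\eta(0)=\eta^*(0)=\eta^*(1)=0$ and $\eta(1)=\theta\tilde y$. Integrating over $[0,1]$ gives
\[
\theta\,\scp{\Psi^*(1)}{\tilde y}=O(\theta^{4/3}),
\]
which is a contradiction. So every $\mathcal O_{N,R}$ has empty interior.

The complement in $\mathcal O$ of $\{\sigma=0\}\cup\bigcup_{N,R}\mathcal O_{N,R}$ is thus a dense $G_\delta$ set. If $y$ belongs to it and $N=\lceil C_1/|\sigma(y)|\rceil$, then $z(y)\notin\Z_{4N}$. By Corollary \ref{cor:dense}, there is an open interval of times on which $h(t)\notin H^{r+4N+1}$. A $C^1$ graph that is a $C^j$ hypersurface is the graph of a $C^j$ function. On this interval we therefore have
\[
\reg S(t)\le4N+s\le C/|\sigma(y)|,
\]
which proves Theorem \ref{th:2}. \qed

\section{Discussion}\label{sec:disc}

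For nearby smooth targets and kernels of a common order, exact matching with sliding constraints has a unique and stable solution, but this solution can leave the space of smooth shapes. The loss is produced by the slip. If there is a single shape and $\tau_1=\tau_n$, the two kernels are proportional, $v_+=v_-$, and the model reduces to ordinary LDDMM. Some condition on the widths is therefore needed for this mechanism.

Formula \eqref{eq:ray} gives more information than was used. We have $\lambda_+/\lambda_-=\omega_1/\omega_n$ and $c=\ell(y)+O(|y|^2)$ in $L^2$. Hence, as $|y|\to0$ in a cone $|\ell(y)|\ge\delta|y|$,
\[
\gamma_*\sim\frac{\pi\,(\omega_1+\omega_n)}{\sqrt{\omega_1\omega_n}\;|\ell(y)|}.
\]
We expect $r+\gamma_*$ to be the exact Sobolev exponent of the interface at $o$ for generic symmetric targets. We have proved only the order of magnitude, and the Baire argument neither locates the singular points nor names a particular singular target.

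Other questions remain open. Without symmetry, the zeros of the slip should typically move across the flow lines. The fields $\prt_t+v_\pm\cdot\nabla$ would then satisfy H\"ormander's bracket condition, which suggests that generic minimizers are smooth in that case. We have also not treated penalized end points or distant targets. The latter case is of particular interest, since the number of derivatives found here decreases as the deformation grows, and the Jacobian markers used in \cite{ATTY2} are computed from derivatives of the optimal flows.

\end{document}
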